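# String Stability of Distributed Value-of-Information Scheduling over Multi-hop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed value of information (dVoI) policy of Ugo Abara and Hirche places a threshold test at each of the $L$ hops between a sensor and an LQG controller. We ask whether these thresholds add up. For lossless unit-delay links and stationary stabilizing gains, let $G(L)$ be the worst-case ratio of the average control cost caused by scheduling to the largest threshold. We show that $G$ is bounded if the spectral radius of the plant differs from one, or if the plant is non-expansive in the seminorm used by the test. In contrast, $G(L)\to\infty$ if the spectral radius is one and there is a nontrivial Jordan block on the unit circle. For a double integrator, thresholds that agree up to a factor $1+o(1)$ give $G(L)\ge L^{1/3-o(1)}$. For scalar plants with pole $a$ we find the exact exponent: $G(L)\le 27$ if $|a|\le1$, whereas $\sup_L G(L)=(|a|-1)^{-1/3+o(1)}$ as $|a|\downarrow1$.

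**Index Terms:** Distributed value of information, multi-hop networks, event-triggered control, string stability.

## I. Introduction

A threshold trigger on a single link comes with a simple guarantee. If the sensor transmits whenever the weighted squared mismatch exceeds a price $\lambda$, then withholding data adds at most $\lambda$ to the average control cost.

The dVoI policy [1] repeats this test at every hop of a route, and each hop uses its own price. The prices reflect the traffic of all loops that share the network, so an individual loop must cope with whatever profile it meets. Every hop can hide some mismatch from the controller. It is therefore natural to ask whether a loop pays for the largest price on its route or for the sum of the prices. Borrowing a term from vehicle platooning, we call the loop *string stable* if it pays at most a constant multiple of the largest price, however long the route.

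In this article we show that the answer depends on the plant, and not monotonically on its degree of instability. Stable plants, single integrators and exponentially unstable plants are string stable. The double integrator is not.

The mechanism is the following. The first hop emits updates of almost equal size. If these grow slowly, and the prices increase slowly along the route, then every update waits a little at every hop and none catches up with its predecessor. The route becomes a long delay line.

### A. Related Work

Threshold triggering over one hop is well understood. It was compared with periodic sampling in [2], and its fundamental limits for scalar sources are given in [3]. Value-of-information policies are developed in [4] and extended to delays and losses in [5].

The closest work is [1], from which we take the model and the policy. Its performance guarantee compares dVoI with permanent transmission. Its Proposition 1 states that the mismatches at different hops are uncorrelated, which yields $G(L)\le L$. We know of no better upper bound in the literature and of no lower bound that grows with $L$. Multi-hop freshness is studied in [6] for the age of information. For the version age, [7] shows that each lossy hop adds its own penalty. The relays in these works do not test the value of a plant signal.

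String stability goes back to work on interconnected systems and platoons [8], and has been studied under event-triggered communication [9]. Two integrators in the loop are known to obstruct it in linear predecessor following [10]. That result concerns a string of plants and rests on an integral constraint on the complementary sensitivity. Here there is one plant and a string of nonlinear triggers.

Finally, the merging of updates resembles hierarchical coalescence [11] and min-driven clustering [12]. Sizes in those models are positive and constant between mergers. Ours are signed and drift, and the drift causes the instability.

### B. Contributions

For the lossless, time-invariant model of Section II we prove the following.

i. A loop is string stable if the spectral radius of the plant differs from one (Theorem 1) or the plant is non-expansive in the seminorm of the test (Theorem 2). For scalar plants with $|a|\le1$ the constant is universal.

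ii. A loop is not string stable if the spectral radius is one and there is a nontrivial Jordan block on the unit circle. If the eigenvalues on the circle are roots of unity, then $G(L)\ge L^{1/3}/\log^9L$ for large $L$ (Theorem 3).

iii. For scalar plants with $|a|\downarrow1$, the best constant has order $(|a|-1)^{-1/3}$ up to logarithmic factors (Theorem 4). The upper bound holds for all route lengths and all price profiles.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, $|x|_\Gamma^2=x^\top\Gamma x$, and $\rho(A)$ for the spectral radius. Intervals of indices consist of integers. The positive constants $c,C$ may change from line to line and never depend on $L$, on time or on the prices.

## II. Preliminaries

### A. System Model

For given prices the loops in [1] are decoupled, so we consider one of them:
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=C_yx_k+v_k,\qquad x_k\in\mathbb R^n .$$
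The noises and the initial state are independent, centered and Gaussian. The noises are white, and the measurement noise is nondegenerate. The stage cost is $x^\top Q_xx+u^\top Q_uu$ with $Q_x\succeq0$ and $Q_u\succ0$.

**Assumption 1.** The control and filtering algebraic Riccati equations have stabilizing solutions. The stationary gains $K_c$ and $K_f$ are used, and the filter starts in steady state.

Let $P$ be the solution of the control Riccati equation and put $\Gamma=K_c^\top(Q_u+B^\top PB)K_c$. The corrections $\zeta_k=K_f(y_k-C_y\hat x_{k|k-1})$, $k\ge1$, of the sensor's Kalman filter are i.i.d. $\mathcal N(0,Z)$. We write $\zeta_k=Z^{1/2}\xi_k$ with $\xi_k$ standard normal.

### B. Network Model

Hops $1,\dots,L$ are lossless and have unit delay, and node $L+1$ is the controller. As in [1, Sec. V], every node knows the past inputs and propagates the last estimate it has received through the model. The controller applies $u_k=-K_c\hat x_k[L+1]$.

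The mismatches $\tilde x_k[j]=\hat x_k[j]-\hat x_k[j+1]$ vanish at $k=0$ and obey [1, Appendix]
$$\begin{aligned}\tilde x_{k+1}[1]&=\zeta_{k+1}+(1-\delta_k[1])A\tilde x_k[1],\\ \tilde x_{k+1}[j]&=\delta_k[j-1]A\tilde x_k[j-1]+(1-\delta_k[j])A\tilde x_k[j],\qquad j>1.\end{aligned}\tag{1}$$
For prices $\lambda_1,\dots,\lambda_L>0$, the dVoI policy [1, Thm. 3] is
$$\delta_k[j]=1\iff |A^{L+1-j}\tilde x_k[j]|_\Gamma^2>\lambda_j .\tag{2}$$
We put $\bar\lambda=\max_j\lambda_j$ and $\theta_j=\sqrt{\lambda_j}$.

## III. Problem Statement

Let $D$ be the long-run average control cost under (2), minus the same cost when every hop always transmits. Thus $D$ contains neither the unavoidable cost of the $L$-step delay nor the communication charges. Define
$$G(L)=\sup_{\lambda_1,\dots,\lambda_L>0}D/\bar\lambda .$$

**Problem 1.** Decide whether the loop is *string stable*, that is, whether $\sup_LG(L)<\infty$, and determine the size of $G$.

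## IV. Mismatch Error Dynamics

### A. Packets

We say that hop $j$ executes *round* $t$ at time $t+j-1$. Put
$$F(k)=\Gamma^{1/2}A^kZ^{1/2},\qquad f(k)=F(L+k),\qquad Y_I(t)=\sum_{s\in I}f(t-s)\xi_s .$$
In the variables $A^{L+1-j}\tilde x_{t+j-1}[j]$, equations (1) and (2) take the following form.

> In round $t$, hop 1 receives the index $t$. Then hops $j=1,\dots,L$ act in turn. Hop $j$ joins what it has just received, if anything, to what it holds. It forwards the union $I$ if $|Y_I(t)|>\theta_j$, and holds it otherwise.

We call $I$ a *packet* and $Y_I(t)$ its *value*. Packets are intervals. They may merge, but they never split or overtake one another. An index is *delivered* when it leaves hop $L$.

Let $\alpha_t$ be the number of indices held at the end of round $t$. For fixed $t$ write
$$S_k=Y_{(t-k,t]}(t),\qquad V(k)=\mathbb E|S_k|^2=\sum_{i<k}\|f(i)\|^2,\qquad e_t=S_{\alpha_t},$$
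where the sequence $\xi$ is extended to nonpositive indices if necessary.

By completion of squares, the average control cost is a constant plus the average of $\mathbb E|x_k-\hat x_k[L+1]|_\Gamma^2$. At time $t+L$, the weighted error is $e_t$ plus a term formed from the filter error at time $t$ and later process noise. That term is centered, independent of $e_t$, and unaffected by the prices. Hence
$$D=\limsup_{T\to\infty}D_T,\qquad D_T=\frac1T\sum_{t=1}^T\mathbb E|e_t|^2 .$$
Multiplying $f$ and all $\theta_j$ by a common factor does not change $D/\bar\lambda$. We use this freely.

### B. Error Decomposition

The first assertion below is a form of [1, Prop. 1]. We prove it by the usual sign symmetry, because the intervals involved depend on the noise.

**Proposition 1.** Select some of the packets held at the end of round $t$, by a rule that depends only on which intervals are held. Then $\mathbb E|\sum Y_I(t)|^2=\mathbb E\sum|Y_I(t)|^2$, with both sums over the selected packets. Moreover,
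$$\mathbb E|e_t|^2\le\sum_{j:\ \lambda_j>\lambda_i\ \forall i<j}\lambda_j .\tag{3}$$
If $N_t(k)$ is the number of held packets that contain an index $\le t-k$, then for $k\ge0$ and $m\ge1$,
$$\mathbb E|e_t|^2\le4V(k)+\bar\lambda\,\mathbb EN_t(k),\qquad N_t(k)\le(\alpha_t-k)^+,\tag{4}$$
$$\mathbb P(\alpha_t=k+m)\le\sqrt n\;\frac{m\sqrt{\bar\lambda}+4\sqrt{V(k)}}{\sqrt{V(k+m)-V(k)}} .\tag{5}$$

*Proof.* Let $I$ be held at the end of round $t$. Every interval tested so far lies inside $I$ or is disjoint from it. Reversing the signs of all $\xi_s$, $s\in I$, therefore changes no decision up to round $t$. So the cross terms have mean zero on each configuration of held intervals, which proves the first assertion.

By induction on $j$, every packet forwarded by hop $j$ has squared norm above $\max_{i\le j}\lambda_i$, and a hop whose price is not a strict record never holds anything. This gives (3).

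The held packets inside $(t-k,t]$ have total value $S_{k'}$ for a random $k'\le k$. Doob's inequality gives $\mathbb E\max_{k'\le k}|S_{k'}|^2\le4V(k)$, and (4) follows.

If $\alpha_t=k+m$, there are at most $m$ other held packets. Thus
$$|S_{k+m}-S_k|\le m\sqrt{\bar\lambda}+2\max_{k'\le k}|S_{k'}|.$$
The two sides are independent. A centered Gaussian vector $X\in\mathbb R^n$ satisfies $\mathbb P(|X|\le x)\le x\sqrt{n/\mathbb E|X|^2}$, which gives (5). ∎

In particular $G(L)\le L$, and equal prices give $D\le\bar\lambda$.

### C. Waiting Times

Let $\ell_s$ be the hop that holds $s$ at the end of round $s$, with $\ell_s=L+1$ if $s$ is delivered at once. Fix an integer $h\ge1$.

The *fresh chain after $s$* is a copy of the route that is empty at the end of round $s$ and is driven by $\xi_{s+1},\xi_{s+2},\dots$. Let $s+v$ be the first round in which its node $j$ receives something, and put
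$$R_{s,j}=\min(v,h),\qquad m_j=\mathbb ER_{s,j}\in[1,h].$$
The variables $R_{s,j}$ are nondecreasing in $j$ and independent of $\mathcal F_s=\sigma(\xi_1,\dots,\xi_s)$.

**Lemma 1.** For $T\ge h$, let $p_j=\frac1T\sum_{s\le T}\mathbb P(\ell_s\ge j)$. Then
$$p_jm_j\le2,\qquad \sum_{s\le T}\mathbb E\,m_{\ell_s}\le T(1+2\log h).$$

*Proof.* If $\ell_s\ge j$, the hops before $j$ are empty after round $s$ and then evolve as in the fresh chain. So the intervals $[s,s+R_{s,j})$ with $s\le T$ and $\ell_s\ge j$ are disjoint subsets of $[1,2T]$. Taking expectations gives the first bound. It implies $\sum_{s\le T}\mathbb P(m_{\ell_s}\ge x)\le2T/x$, and integration over $x\in[1,h]$ gives the second. ∎

### D. Growth of the Response

By the Jordan form, either $F(k)=0$ for large $k$, or
$$F(k)=k^q\varrho^k\big(U(k)+O(1/k)\big),\qquad U(k)=\sum_{\omega\in\Omega}e^{\mathrm i\omega k}U_\omega\not\equiv0,\tag{6}$$
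where $0<\varrho\le\rho(A)$ and $\Omega\subset[0,2\pi)$ is finite.

If $\rho(A)\ge1$, then $\varrho=\rho(A)$, and $q+1$ is the size of the largest Jordan block with an eigenvalue $\mu$ of this modulus. Indeed, the leading coefficient of that mode is a nonzero multiple of $\Gamma^{1/2}MZ^{1/2}$, where $M\ne0$ and $AM=MA=\mu M$. By Assumption 1, $(A,Z^{1/2})$ is stabilizable and $(A,\Gamma^{1/2})$ is detectable. The Hautus test then shows that the coefficient is nonzero.

The averages of $\|U(k)\|^2$ over long windows converge uniformly to $\sum_\omega\|U_\omega\|^2>0$. So there is an $n_0$ such that any $n_0$ consecutive large integers include a $k$ with $\|F(k)\|\ge ck^q\varrho^k$.

## V. String Stable Loops

**Theorem 1.** Let Assumption 1 hold. If $\rho(A)\ne1$, then $\sup_LG(L)<\infty$.

*Proof.* Since $G(L)\le L$, we may take $L$ large. We may also assume (6), since otherwise $D=0$.

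Suppose $\varrho>1$. Put $b_k=(L+k)^q\varrho^{L+k}$, and let $k\ge0$ be minimal with $b_k^2\ge\bar\lambda$. As $b_{i+1}\ge\varrho b_i$, we have $V(k)\le C\bar\lambda$ and $V(k+m)-V(k)\ge c\bar\lambda\varrho^{2m}$ for $m\ge n_0$. By (5), $\mathbb P(\alpha_t=k+m)\le Cm\varrho^{-m}$. Now (4) gives $\mathbb E|e_t|^2\le C\bar\lambda$.

Suppose $\varrho<1$, and divide $f$ by $L^q\varrho^L$. Then $\|f(k)\|\le C\varrho_1^k$ for some $\varrho_1<1$, and $\|f(i)\|\ge c$ for some $i<n_0$. If $\bar\lambda\ge1$, then $\mathbb E|e_t|^2\le4V(\infty)\le C\bar\lambda$. If $\bar\lambda<1$, the index $s$ is delivered by round $s+i$ whenever
$$|f(i)\xi_s|>1+\sum_{b\le s+i,\ b\ne s}\|f(s+i-b)\|\,|\xi_b| ,$$
because no interval containing $s$ can then be held.

Split the last $m^2$ rounds into $m$ stretches of length $m>n_0$. In each, choose $s$ so that $s+i$ is its last round. With probability at least some $p>0$, independently for different stretches, $|f(i)\xi_s|$ exceeds 2 plus the part of the sum inside the stretch. By Markov's inequality, the rest of the sum exceeds 1 with probability at most $C\varrho_1^m$. Hence
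$$\mathbb P(\alpha_t\ge m^2)\le(1-p)^m+Cm\varrho_1^m .$$
Thus $\mathbb E\alpha_t\le C$, and (4) with $k=0$ finishes the proof. ∎

**Theorem 2.** Let Assumption 1 hold. If $A^\top\Gamma A\preceq\Gamma$, then $\sup_LG(L)<\infty$. If $A^\top\Gamma A=a^2\Gamma$ with $|a|\le1$, then $G(L)\le27$ for every $L$ and in every dimension.

*Proof.* For the first assertion we may assume $\rho(A)=1$, and we set $a=1$. Fix $T$ and put
$$h=\min\big(T,\lceil(1-a^2)^{-1}\rceil\big),\qquad \sigma^2=\|f(0)\|^2,$$
with $h=T$ if $|a|=1$. We may assume $\sigma>0$.

There is a $\kappa>0$, independent of $L$, with $V(k)\ge\kappa\sigma^2k$ for $k\le h$. In the first case this holds because $\|F(k)\|$ is nonincreasing and, by (6), does not tend to zero. In the second, summing the geometric series gives $\kappa=(1-e^{-2})/2>0.43$.

The norm of a held packet does not grow, so every forwarded packet contains the current index. A packet formed at hop $j=\ell_s$ stays there until that hop next receives something. It therefore contributes at most $\lambda_jR_{s,j}$ to the sum of squared values over rounds $t\le T$. By Proposition 1,
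$$D_T\le\sum_{j=1}^L\lambda_j(p_j-p_{j+1})m_j .\tag{7}$$

Consider the squared norm of the total value held by hops $1,\dots,j$. Each new index raises its mean by at most $\sigma^2$. Whenever $\ell_t>j$, it drops from above $\lambda_j$ to zero. Hence $\lambda_jp_{j+1}\le\sigma^2$.

Put $x=\sigma^2/\bar\lambda$ and $W=\min(h,1/p_{L+1})$. We use Lemma 1 on three groups of terms in (7).

- A term with $p_{j+1}\ge x$ is at most $2\sigma^2(1/p_{j+1}-1/p_j)$. These terms sum to at most $2\bar\lambda$.
- The first term with $p_{j+1}<x$ is at most $2\bar\lambda$.
- Any remaining terms sum to at most $\bar\lambda\int_{p_{L+1}}^{\min(x,1)}\min(h,2/p)\,dp$.

Consequently $g=D_T/\bar\lambda$ satisfies
$$g\le5+2\log^+\big(W\min(x,1)\big).\tag{8}$$

If $W\le48$, then $g<13$. Otherwise take $k=\lfloor W/24\rfloor\ge W/48$. If nothing is delivered in rounds $(t-k,t]$, then $|S_k|\le|e_t|+|e_{t-k}|$. Let $\pi_t$ be the probability of a delivery in these rounds. Since $\mathbb E|S_k|^4\le3V(k)^2$,
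$$V(k)\big(1-\sqrt{3\pi_t}\big)\le2\mathbb E|e_t|^2+2\mathbb E|e_{t-k}|^2 .$$
Average this over the at least $T/2$ values $t\in[k,T]$. The average of $\pi_t$ is at most $2kp_{L+1}\le1/12$, so $V(k)\le16D_T$. Hence $Wx\le768g/\kappa$, and (8) becomes
$$g\le5+2\log^+(768g/\kappa).$$
This bounds $g$ in terms of $\kappa$. For $\kappa=0.43$ it gives $g\le27$. ∎

## VI. Accumulation of Thresholds

We now consider responses $f$ that grow by a constant factor over $N\gg1$ rounds.

**Remark 1.** The exponent $1/3$ can be guessed as follows. With unit noise, a first hop with threshold $\theta$ emits a packet about every $\theta^2$ rounds, with an overshoot of order one. Between emissions the previous packet grows by about $\theta^3/N$. Packets stay apart if this growth dominates the overshoot, that is, if $\theta\gtrsim N^{1/3}$. The route can then hold $N/\theta^2\lesssim N^{1/3}$ packets. Lemma 2 carries out this construction. Lemma 3 shows, for scalar values, that no price profile does substantially better.

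### A. Two Lemmas on Slow Growth

For $\gamma\in(0,1)$, choose $r(\gamma)$ so that every vector-valued trigonometric polynomial $X$ with frequencies in $\Omega$ reaches $(1-\gamma)\sup_{\mathbb Z}|X|$ in norm on any $r(\gamma)$ consecutive integers.

Such a number exists. Each coefficient of $X$ has norm at most $\sup|X|$, and the integers $k$ with $|e^{\mathrm i\omega k}-1|\le\gamma/(2|\Omega|)$ for all $\omega\in\Omega$ have bounded gaps. If all $e^{\mathrm i\omega}$ are roots of unity, their common period serves for every $\gamma$.

**Lemma 2.** Suppose that
$$f(k)=\psi(k/N)U(k)+O(1/N),\qquad 0\le k\le N,$$
where $N\ge3$, $U$ has the form in (6), $\psi\in C^2[0,1]$, $\psi(0)=1$ and $\psi'>0$. There are constants $C_1,K_0$, depending only on $n$, $\psi$, $\Omega$, the norms $\|U_\omega\|$ and the implied constant, with the following property.

Let $K\ge K_0$ be an integer, $\beta=\lceil C_1\log K\rceil$ and $\gamma=1/(K\beta^9)$. If
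$$N\ge r(\gamma)^2K^3\beta^{24}\log N\qquad\text{and}\qquad L\ge K\beta^3+3,$$
then there are prices $\lambda_1\le\dots\le\lambda_L\le(1+1/\beta)\lambda_1$ such that $\mathbb E|e_t|^2\ge K\bar\lambda$ for all large $t$.

Call an index $s$ *alive* in round $t$ if it is the largest index of a packet held at the end of that round. The rounds in which $s$ is alive form an interval $[s,s+\tau_s)$, possibly empty.

**Lemma 3.** There are absolute constants $c_0,C$ with the following property. Let the values $Y_I$ be scalar, let $T\ge h\ge2$, and suppose that
$$\|f(0)\|=1,\qquad\|f(k+1)-f(k)\|\le\epsilon\quad(0\le k<2h),\qquad\epsilon h^{3/2}\log h\le c_0 .$$
Then, for every $L$ and all prices,
$$\sum_{s\le T}\mathbb E\min(\tau_s,h)\le CT\log h .$$

Both lemmas are proved in the Appendix.

### B. String Instability

**Theorem 3.** Let Assumption 1 hold. Suppose that $\rho(A)=1$ and that an eigenvalue on the unit circle has a Jordan block of size at least two. Then $G(L)\to\infty$. If all eigenvalues on the unit circle are roots of unity, then
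$$G(L)\ge L^{1/3}/\log^9L\qquad\text{for all large }L.$$
Both conclusions are achieved by nondecreasing prices with $\lambda_L/\lambda_1\to1$.

*Proof.* Here (6) holds with $\varrho=1$ and $q\ge1$. After division by $L^q$,
$$f(k)=(1+k/L)^qU(L+k)+O(1/L),\qquad0\le k\le L .$$
The shift by $L$ changes only the phases of the $U_\omega$. So Lemma 2 applies with $N=L$, $\psi(x)=(1+x)^q$, and constants independent of $L$.

For every fixed $K\ge K_0$, its conditions hold once $L$ is large. If $r(\gamma)$ is bounded, they hold for $K=\lceil L^{1/3}/\log^9L\rceil$ and large $L$, because then $K^3\beta^{24}\log L=O(L/\log^2L)$. ∎

### C. The Cube-Root Law

**Theorem 4.** Let Assumption 1 hold for a scalar plant $A=a$ with $|a|>1$, and put $N=1/\log|a|$. There is an absolute constant $N_0$ such that, for $N\ge N_0$,
$$\frac{N^{1/3}}{\log^9N}\ \le\ \sup_LG(L)\ \le\ N^{1/3}\log^3N .$$

*Proof.* Replacing $\xi_s$ by $(-1)^s\xi_s$ if necessary, we may assume $a>1$. After scaling, $f(k)=e^{k/N}$ for every $L$, so all constants below are absolute. The lower bound is Lemma 2 with $\psi(x)=e^x$, $U=1$ and $K=\lceil N^{1/3}/\log^9N\rceil$.

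For the upper bound, let $k\ge0$ be minimal with $Na^{2k}\ge\bar\lambda$. Then
$$V(k)\le\bar\lambda,\qquad V(k+m)-V(k)\ge\bar\lambda e^{2(m-1)/N}/N .$$
By (5), $\mathbb P(\alpha_t=k+m)\le Cm\sqrt Ne^{-m/N}$. With $k_1=\lceil5N\log N\rceil$, this gives $\mathbb E(\alpha_t-k-k_1)^+\le C$.

Sorting the held packets by their largest index,
$$N_t(k)\le1+(\alpha_t-k-k_1)^++\#\{s\text{ alive in round }t:\ k\le t-s<k+k_1\}.$$
Lemma 3 applies with $\epsilon=3/N$ and $h=\lfloor c(N/\log N)^{2/3}\rfloor\le k_1$. Each $s$ is counted in the last term for at most $\min(\tau_s,k_1)\le(k_1/h)\min(\tau_s,h)$ values of $t$. Averaging (4) over $t$, we obtain
$$D/\bar\lambda\le C+C\frac{k_1}{h}\log h\le CN^{1/3}\log^{8/3}N .$$
This is at most $N^{1/3}\log^3N$ for large $N$. ∎

**Remark 2.** No bound much better than $G(L)\le L$ holds uniformly over plants. For a given large $L$, Lemma 2 yields $G(L)\ge cL/\log^3L$ for every scalar plant with $a>1$ close enough to one.

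## VII. Prices in Practice

The inverted pendulum of [1] has an eigenvalue outside the unit circle, so under Assumption 1 it is string stable. The same is true, with constant 27, for any bank of single integrators $A=I$.

For a frictionless cart, $A=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, equal prices give $D\le\bar\lambda$. By Theorem 3, a vanishing relative perturbation of suitable equal prices gives $D\ge L^{1/3-o(1)}\bar\lambda$. This statement is asymptotic, and the powers of the logarithms have not been optimized.

There is a simple safeguard for every plant. If each hop rounds its price down to a power of two, the strict records in (3) are distinct powers of two. Hence $D\le2\bar\lambda$ for all $L$, with no coordination between hops. We make no claim about the effect of this rounding on the transmission rates.

## VIII. Conclusion

We studied whether the thresholds of dVoI scheduling accumulate along a lossless route. They do not when the spectral radius differs from one or the plant is non-expansive. They do when the powers of $A$ grow polynomially without bound. For scalar plants, the best constant diverges with exponent exactly $1/3$ as the pole approaches the unit circle from outside.

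Two questions remain open. We have not decided string stability when $A$ is power bounded and $\rho(A)=1$ but $A^\top\Gamma A\not\preceq\Gamma$. We have also not proved an upper bound on $G(L)$ that matches Theorem 3, so sharpness of the exponent is established only in the setting of Theorem 4.

## Appendix

### Proof of Lemma 2

*Part 1: Prices.* Write $r=r(\gamma)$ and put
$$\Delta=\Big\lfloor\frac N{K\beta^8}\Big\rfloor,\qquad\theta=\beta\sqrt\Delta,\qquad\Delta'=\beta\theta^2,\qquad H=K\Delta',\qquad J=K\beta^3+3 .$$
The hypotheses give
$$\frac HN\le\beta^{-5},\quad\frac{H\Delta'}{N^2}\le\frac\gamma\beta,\quad\frac rN\le\frac\gamma\beta,\quad\frac\Delta N\ge\frac{\beta\gamma}2,\quad r\sqrt{\log N}\le2\gamma\theta,\quad r\le\frac\Delta2 .\tag{9}$$
Choose $\theta_j=\theta\,\psi((j-1)\Delta/N)$ for $j\le J$, and $\theta_j=\theta_J$ for $j>J$. Then $\lambda_L/\lambda_1=1+O(\beta^{-5})$.

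Below, $o(1)$ refers to $K\to\infty$. Note that $V(k)\ge ck$ for $C\le k\le N$.

*Part 2: A typical event.* Fix $t\ge10J\Delta'$, and let $\mathcal W$ consist of the last $10J\Delta'$ rounds up to $t$. Its length is at most $K^2\Delta\le N^2$. If $C_1$ is large, the following hold with probability $1-o(1)$.

(a) $|\xi_b|\le C\sqrt{\log N}$ for all $b\in\mathcal W$.

(b) For $m\in\{4\Delta,\Delta'\}$, every $\omega\in\Omega$ and every interval $I\subset\mathcal W$ with $|I|\le m$, we have $|\sum_{b\in I}e^{-\mathrm i\omega b}\xi_b|\le\sqrt{\beta m}$.

(c) Hop 1 transmits in any $\Delta'$ consecutive rounds of $\mathcal W$.

Statement (a) is a union bound. For (b), cover $\mathcal W$ by at most $K^2$ overlapping windows of length $2m$. By Lévy's maximal inequality, (b) fails within a given window with probability at most $Ce^{-c\beta}$.

For (c), suppose hop 1 is silent for $\theta^2$ rounds. Its value then has norm at most $\theta$, although it contains a new independent Gaussian term with second moment $V(\theta^2)\ge c\theta^2$. Given the past, this has probability at most $1-c$. So (c) fails with probability at most $10J\beta(1-c)^{\beta-1}$.

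Assume (a)–(c) from now on. For $I,m$ as in (b), real weights $\phi$ and any $t'$, summation by parts gives
$$\Big|\sum_{b\in I}\phi(b)U(t'-b)\xi_b\Big|\le C\sqrt{\beta m}\,[\phi],\tag{10}$$
where $[\phi]$ is $\max|\phi|$ plus the total variation of $\phi$. Note that $\sqrt{\beta\Delta'}=\beta\theta$. By (a) and (9), the remainder $O(1/N)$ in $f$ contributes $O(\gamma\theta)$ to the value of such an interval.

*Part 3: A common timetable.* Let $s_0<\dots<s_M$ be the rounds of $\mathcal W$ in which hop 1 transmits, and put $I_i=(s_{i-1},s_i]$. By (c), $|I_i|\le\Delta'$ and $M\ge10J-1$. Also $|I_i|>4\Delta$, since otherwise (10) would give $|Y_{I_i}(s_i)|\le C\theta/\sqrt\beta+O(\gamma\theta)<\theta$.

Fix $I=I_i$ and $s=s_i$, and define the trigonometric polynomial
$$X(t')=\sum_{b\in I}\psi\Big(\frac{s-b}N\Big)U(t'-b)\xi_b .$$
The function $\psi(x+y)-\psi(x)\psi(y)$ vanishes at $y=0$, and its $y$-derivative is $O(x)$. So (10), with $[\phi]=O(H\Delta'/N^2)$, yields
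$$Y_I(s+k)=\psi(k/N)X(s+k)+O(\gamma\theta),\qquad0\le k\le2H .\tag{11}$$

For $s-r\le s'\le s$, the value tested by hop 1 in round $s'$ is $X(s')+O(\gamma\theta)$. Indeed, at most $r$ terms of $X(s')$ are missing, and the weights of the others change by a $\phi$ with $[\phi]=O(r/N)$. Hop 1 is silent in the $r$ rounds before $s$ and transmits in round $s$. By the definition of $r$, it follows that $\sup|X|=\theta(1+O(\gamma))$.

Hence (11) gives $|Y_I(s+k)|\le\theta(\psi(k/N)+C\gamma)$ for all $k\in[0,2H]$. It also gives $|Y_I(s+k)|\ge\theta(\psi(k/N)-C\gamma)$ at least once in any $r$ consecutive such $k$. Over $\Delta/2$ rounds, $\psi(k/N)$ increases by at least $c\beta\gamma$, which exceeds $C\gamma$ for large $K$.

Let $d_{i,j}$ be the first round $\ge s_i$ in which $|Y_{I_i}|>\theta_j$. We have shown that
$$s_i+(j-2)\Delta\le d_{i,j}\le s_i+j\Delta\qquad(1\le j\le J).\tag{12}$$
Since $s_{i+1}-s_i>4\Delta$, this implies
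$$d_{i,j-1}\le d_{i,j}<d_{i+1,j-1}\qquad(2\le j\le J).\tag{13}$$

*Part 4: Old contents are cleared.* Rounds after $t$ do not affect $e_t$, so we may suppose that hop 1 sends nothing after $I_M$. Multiply the innovations in each $I_i$ by an independent fair sign $\varepsilon_i$. This preserves their law, the transmission times of hop 1, and all $d_{i,j}$. We condition on the original innovations.

Call hop $j$ *clean from $i$* if it forwards every $I_{i'}$ with $i'\ge i$ alone, in round $d_{i',j}$. Hop 1 is clean from 1.

Suppose that $j<J$ and $i<4J$. Suppose also that, given $\varepsilon_1,\dots,\varepsilon_{i-1}$, hops $1,\dots,j$ are clean from $i$ whatever the remaining signs. Let $Q$ be what hop $j+1$ holds just before $I_i$ arrives. Until then no test has mixed $I_i$ or a later packet with older indices, so $Q$ does not depend on the remaining signs.

If hop $j+1$ does not transmit in rounds $[d_{i,j},d_{i,j+1})$, then in round $d_{i,j+1}$ it tests $Y_Q+\varepsilon_iY_{I_i}$. For at least one value of $\varepsilon_i$, this has norm at least $|Y_{I_i}|>\theta_{j+1}$. So, with conditional probability at least $1/2$, the hop transmits during $[d_{i,j},d_{i,j+1}]$. By (13), this event does not depend on later signs. When it occurs, the hop is empty as $I_{i+1}$ arrives, and by (13) it is clean from $i+1$.

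Thus, until $J$ hops are clean, each packet extends the clean initial segment with conditional probability at least $1/2$. With probability $1-o(1)$, hops $1,\dots,J$ are all clean from $4J$.

*Part 5: The error.* By (c), $s_{4J}<t-H$. On the event just described, (12) shows that every $I_i$ with $s_i>t-H$ is still held at the end of round $t$, as a separate packet. So the held packets inside $(t-H,t]$ have total value $S_k$ for some $k\in[H-\Delta',H]$.

The exceptional event contributes $o(V(H))$ to $\mathbb E|S_H|^2$, by the Gaussian fourth-moment bound. Proposition 1 and Doob's inequality therefore give
$$\sqrt{\mathbb E|e_t|^2}\ge\sqrt{V(H)/2}-2\sqrt{V(H)-V(H-\Delta')}\ge\sqrt{cH}-\sqrt{CH/K}.$$
Since $H=K\beta\theta^2$ and $\bar\lambda\le2\theta^2$, we obtain $\mathbb E|e_t|^2\ge K\bar\lambda$ for large $K$. ∎

### Proof of Lemma 3

The idea is that a packet which drifts to some hop could have jumped there at once, had its last innovation been slightly larger. Jumps are controlled by Lemma 1. The exceptions are near ties with older packets, and we charge each of them to the older packet.

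*Part 1: Definitions.* While $s$ is alive, no test involves both $s$ and $s+1$. The later indices therefore move as in the fresh chain after $s$. Hence, for $v<h$,
$$s\text{ is alive at hop }j\text{ in round }s+v\quad\Longrightarrow\quad R_{s,j}\ge v+1 .\tag{14}$$

Fix $s$ and let $z=z_s=f(0)\xi_s\sim\mathcal N(0,1)$. Let $H_g$ be the value in round $s$ of everything that hops $1,\dots,g$ held at the end of round $s-1$. Then $\ell_s\ge j$ if and only if $|z+H_g|>\theta_g$ for all $g<j$. For $\eta=\pm1$ put
$$c_j^\eta=\max_{g<j}(\theta_g-\eta H_g),\qquad c_1^\eta=-\infty .$$
These numbers are $\mathcal F_{s-1}$-measurable and nondecreasing in $j$. Moreover, $\eta z>c_j^\eta$ implies $\ell_s\ge j$.

Put $\Lambda=4\sqrt{\log h}$ and $\nu=\Lambda\epsilon\sqrt h$, so that $\nu\Lambda h\le16c_0$. Define
$$J_s=\max\{j\le L+1:\ \eta z>c_j^\eta-\nu h\text{ for some }\eta\}.$$
We use the following terms.

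- The index $s$ is *tame* if $|z|\le\Lambda$ and $|Y_I(t+1)-Y_I(t)|\le\nu$ for all intervals $I\subset(s-h,s]$ and all $t$ with $\max I\le t\le s+h$.
- The index $s$ is *short* if $\ell_s\le L$ and its packet at the end of round $s$ lies in $(s-h,s]$.
- Hop $j$ is *exposed* in round $s$ if, at the end of round $s-1$, it holds a packet and all indices held before it exceed $s-h$.
- The index $s$ is a *near tie* if $|\eta z-c_j^\eta|\le2\nu R_{s,j}$ for some $\eta$ and some exposed hop $j$.
- The index $s$ is *exceptional* if it is a near tie or is not tame.

Each increment in the first definition is Gaussian with variance at most $\epsilon^2h$. So $s$ fails to be tame with probability at most $2(2h^3+1)h^{-8}\le1/h$.

*Part 2: A pathwise claim.* **If $s$ is short and not exceptional, and is alive at hop $j$ in round $s+v$ with $v<h$, then $j\le J_s$.**

Write $\ell=\ell_s$. Let $j^*$ be the first hop after $\ell$ that was occupied at the end of round $s-1$, or $L+1$ if there is none. Put $j'=\min(j,j^*)$. For $g<j'$, let $s+v_g$ be the round in which $s$ leaves hop $g$. Then $v_g$ is nondecreasing in $g$, $v_g=0$ for $g<\ell$, and $\max(v_g,1)\le R_{s,g}$ by (14).

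The packet of $s$ is unchanged from round $s$ until it reaches hop $j'$. Also $H_g=H_\ell$ for $\ell\le g<j^*$. Tameness therefore gives
$$|z+H_g|>\theta_g-\nu v_g\qquad(g<j').\tag{15}$$

Choose $\eta$ with $\eta(z+H_1)\ge0$. Suppose that there is a first $g<j'$ with $\eta(z+H_g)<0$. Then $H_g\ne H_{g-1}$, so hop $g$ was occupied and $g\le\ell$. As $s$ is short, hop $g$ is exposed and its packet lay in $(s-h,s]$. Tameness gives $|H_g-H_{g-1}|\le\theta_g+\nu$.

All hops before $g$ were passed in round $s$ with sign $\eta$. Together with (15), this yields
$$0<\eta z-c_g^\eta\le\eta(z+H_{g-1})<\nu(v_g+1)\le2\nu R_{s,g}.$$
Thus $s$ is a near tie, which is excluded.

So the absolute values in (15) all equal $\eta(z+H_g)$. If $j'>1$, we obtain $\eta z>c_{j'}^\eta-\nu v_{j'-1}$. In either case $j'\le J_s$.

Finally, suppose $j'=j^*$. Then $j^*$ is exposed, and $\eta z\le\theta_\ell-\eta H_\ell\le c_{j^*}^\eta$ because $s$ stopped at hop $\ell$. Hence $|\eta z-c_{j^*}^\eta|\le\nu v_{j^*-1}\le\nu R_{s,j^*}$, again a near tie. So $j=j'\le J_s$, and the claim is proved.

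*Part 3: Two Gaussian estimates.* For every real $x$ and $0\le\delta\le1/\Lambda$,
$$\mathbb P(|z-x|\le\delta,\ |z|\le\Lambda)\le C\delta\Lambda\,\mathbb P(z>x).\tag{16}$$
Indeed, the left side vanishes unless $|x|\le2\Lambda$. In that case the normal density varies by a bounded factor on $[x-1/\Lambda,x+1/\Lambda]$.

For small $c_0$ we have $2\nu h\le1/\Lambda$. Conditioning on $\mathcal F_{s-1}$, (16) gives $\mathbb P(J_s\ge j,\ |z_s|\le\Lambda)\le C\,\mathbb P(\ell_s\ge j)$. Since $m_j$ is nondecreasing,
$$\mathbb E[m_{J_s};\,|z_s|\le\Lambda]\le C\,\mathbb E\,m_{\ell_s}.\tag{17}$$
Since $\mathcal F_{s-1}$, $z_s$ and $(R_{s,j})_j$ are independent, (16) also gives
$$\mathbb P(s\text{ is a near tie},\ |z_s|\le\Lambda)\le C\nu\Lambda\;\mathbb E\sum_{j\text{ exposed}}m_j\mathbf 1\{\ell_s\ge j\}.\tag{18}$$

*Part 4: Exceptional indices are rare.* Let $\mathcal B$ be the expected number of exceptional $s\le T$, and let $\mathcal M=\sum_{s\le T}\mathbb E\,m_{\ell_s}\ge T$. We sum (18) over $s\le T$.

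In each round, at most one exposed hop holds an index $\le s-h$. Its term is at most $m_{\ell_s}$, so these terms contribute at most $\mathcal M$.

Charge every other nonzero term to the largest index $b$ of the packet at hop $j$. This index ceases to be alive in round $s$, so it is charged only once. Its packet lies in $(s-h,b]$, so $b$ is short and $s-1-b<h$. By Part 2, the charge is at most $m_{J_b}$ unless $b$ is exceptional, in which case it is at most $h$. With (17) we obtain
$$\mathcal B\le T/h+C\nu\Lambda(\mathcal M+h\mathcal B).$$
Choose $c_0$ so that $C\nu\Lambda h\le1/2$. Then $h\mathcal B\le2T+\mathcal M\le3\mathcal M$.

*Part 5: Lifetimes.* We split $\sum_{s\le T}\mathbb E\min(\tau_s,h)$ into three parts.

Exceptional indices contribute at most $h\mathcal B\le3\mathcal M$.

If $s$ is short and not exceptional, Part 2 and (14) give $\min(\tau_s,h)\le R_{s,J_s}$. As $J_s$ is $\mathcal F_s$-measurable, (17) bounds the contribution of these indices by $C\mathcal M$.

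If $s$ is not short and $\tau_s>0$, its packet contains $[s-h,s]$. So none of $s-h,\dots,s-1$ is alive in round $s$. The intervals $[s,s+\min(\tau_s,h))$ of such indices are therefore disjoint, and they contribute at most $2T$.

The total is at most $C\mathcal M$, and $\mathcal M\le T(1+2\log h)$ by Lemma 1. ∎
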